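# Logarithmically Many Common Directions: Smooth Convex Minimization in Polynomial Time and Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The common-directions method minimizes a convex function of $n$ variables in $n$ subspace steps, whatever the condition number, but it stores $n$ directions. Polynomial-time cutting-plane methods also use quadratic memory. For convex feasibility problems, polynomial time is provably impossible with nearly linear memory. We show that for smooth minimization, $O(\log n)$ stored vectors suffice. Let $L$ bound the logarithms of the dimension, the smoothness and conditioning parameters, and the inverse accuracy. Our randomized method uses only function values, runs in $\mathrm{poly}(n,L)$ time, and needs $O(nL\log n)$ bits. The key result is that the shape of a sublevel set, normally described by an $n\times n$ matrix, can be recomputed from $O(\log n)$ vectors by evaluating the function. The same bounds hold for black-box piecewise-linear functions with up to $2^L$ pieces.

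## 1. Introduction

We study the problem

$$\min_{w\in\mathbb R^n} f(w) \tag{1}$$

for a smooth convex $f$ given as a black box. When $f$ is quadratic, the conjugate gradient (CG) method has two separate virtues. In exact arithmetic it finishes in $n$ steps however badly conditioned $f$ is, and it keeps only a few vectors.

The common-directions method of Wang, Lee, and Lin (2019) carries the first virtue over to general $f$: exact minimization over the span of all past gradients ends within $n$ iterations (their Theorem 6). The second virtue is lost, and they note that memory becomes a concern on very large problems.

This conflict is not peculiar to their method. Known methods that store a few vectors pay a power of the condition number or of $1/\epsilon$. Known polynomial-time methods store on the order of $n^2$ numbers. Woodworth and Srebro (2019) asked whether this trade-off is necessary, and a series of lower bounds has since suggested that it is.

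We show that, under the two assumptions of Wang, Lee, and Lin, polynomial time and nearly linear memory can be achieved together. The function itself serves as the storage. We keep $O(\log n)$ directions and average the gauge of a sublevel set over all their subset sums, with one line search in each term. At a point that gradient descent can find, the Hessian of this average describes the whole sublevel set up to polynomial factors. Its entries can be recomputed whenever they are needed, so no matrix is ever stored.

The result is one of complexity theory. The degree of our polynomial is very large, and we make no practical claim.

Section 2 presents the method and the main theorems. Section 3 explains the implementation in small memory, and Section 4 treats piecewise-linear functions. Section 5 reviews earlier work, and Sections 6 and 7 discuss limitations and conclude. The proofs are in the appendices.

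## 2. The Method

We use the assumptions of Wang, Lee, and Lin.

**Assumption 1** *The function $f$ is $\sigma$-strongly convex and its gradient is $\rho$-Lipschitz.*

**Assumption 2** *The function $f$ is twice differentiable and its Hessian is $M$-Lipschitz.*

Let $w^*$ be the minimizer and $f^*=f(w^*)$. The algorithm is given $\epsilon$ and an integer $L$ such that

$$n,\ \rho,\ 1/\sigma,\ M,\ \|w^*\|,\ |f(0)|,\ 1/\epsilon\ \le\ 2^L .$$

In one *evaluation*, it writes a point with $O(L)$-bit coordinates and receives the value of $f$ truncated to $O(L)$ binary places. *Memory* counts all bits, including scratch space and any random bits that will be read again.

**Theorem 3** *Under Assumptions 1 and 2, Algorithm 1 returns $w$ with $f(w)-f^*\le\epsilon$ with probability at least $9/10$. It uses $\mathrm{poly}(n,L)$ evaluations and bit operations, and $O(nL\log n)$ bits of memory.*

A single iterate at this precision occupies $\Theta(nL)$ bits. Strong convexity is not a real restriction, since one can add $\epsilon4^{-L}\|w\|^2$ to a convex objective. By adding dummy variables, we assume throughout that $n$ exceeds a large absolute constant.

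Theorem 3 rests on the following construction. Set

$$m=\lceil 11\log_2 n\rceil,\qquad N=2^m,\qquad \tau=\tfrac12n^{-3},\qquad \mu=n^{-7},\qquad r=n^{-252}.$$

Draw independent vectors $p_0,\dots,p_m\sim\mathcal N(0,I)$ and $g\sim\mathcal N(0,\tau^2I)$. For $S\subseteq\{1,\dots,m\}$ let $p_S=\sum_{j\in S}p_j$, and let $\bar p$ be the average of these $N$ sums. Given a convex $\phi$, define

$$q(x)=\min_{\theta\in\mathbb R}\Big\{\phi(x+\theta p_0)+\frac{\theta^2}{2r}\Big\},\qquad F(x)=\frac1N\sum_S q(x+p_S), \tag{2}$$

$$\Phi(x)=F(x)+\frac\mu2\|x+\bar p\|^2-g^\top x,\qquad a=\arg\min_x\Phi(x). \tag{3}$$

**Theorem 4** *There is an absolute constant $C_0$ such that the following holds with $\Lambda=n^{C_0}$. Let $\phi$ be convex, $1$-Lipschitz and $C^2$ with bounded Hessian, and suppose $\|x\|/n^2-2\le\phi(x)\le\|x\|$. With probability at least $3/4$,*

$$\mu I\preceq\nabla^2F(a)\preceq\Lambda I\qquad\text{and}\qquad \Phi(a+v)-\Phi(a)\le\frac\Lambda2\|v\|^2\quad\text{for all }v. \tag{4}$$

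The bounds do not depend on the size of $\nabla^2\phi$. That Hessian may vanish at most points and be exponentially large at the others.

To apply the theorem, let $K_\ell=\{w:f(w)\le\ell\}$ and $E(G)=\{v:v^\top Gv\le1\}$. Call $(c,G)$ a *$P$-rounding* of $K_\ell$ if

$$c+E(G)\subseteq K_\ell\subseteq c+P\,E(G).$$

Suppose $(c,G)$ is an $n^2$-rounding and $T^\top GT=I$. Let $\psi(v)=\inf\{t>0:c+v/t\in K_\ell\}$ be the gauge. Let $\chi$ vanish on $(-\infty,1]$ and satisfy $\chi''(t)=(1-|t-2|)_+$. Then $0\le\chi'\le1$ and $t-2\le\chi(t)\le t$ for $t\ge0$, so $\phi(x)=\chi(\psi(Tx))$ meets the hypotheses of Theorem 4. In the original coordinates, $F$ becomes

$$\widetilde F(v)=F(T^{-1}v)=\frac1N\sum_S\min_\theta\Big\{\chi\big(\psi(v+Tp_S+\theta Tp_0)\big)+\frac{\theta^2}{2r}\Big\}, \tag{5}$$

and (4) gives

$$\mu G\preceq\nabla^2\widetilde F(Ta)\preceq\Lambda G. \tag{6}$$

The matrix in the middle is determined by $f$ and the *record*

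$$(\ell,\ c,\ Ta,\ Tp_0,\dots,Tp_m). \tag{7}$$

Once these $m+3$ vectors are stored, $G$ and $T$ can be forgotten.

**Algorithm 1: Minimization with $O(\log n)$ directions**

Initialize $\ell$ and a rounding $(c,H)$ of $K_\ell$ as in Appendix B. Then repeat the following phase.

1. From $(c,H)$, obtain a new center $c$ and an $n^2$-rounding $(c,G)$ by Lemma 6.
2. If $\ell-f(c)\le\epsilon/(2n^2)$, return $c$.
3. Run Algorithm 2 to obtain a record and its matrix $\widehat H$.
4. Set $H=18\widehat H/\mu$ and $\ell\leftarrow(\ell+f(c))/2$. Erase the data defining $G$ and the previous $H$.

**Algorithm 2: Compression of a rounding**

1. Draw $p_0,\dots,p_m,g$.
2. Apply $O(L\Lambda^2/\mu^2)$ gradient steps of size $\mu/(4\Lambda^2)$ to $\Phi$, starting from $0$, to approximate $a$.
3. Store (7) to $O(L)$ bits. Let $\widehat H$ denote the symmetric finite-difference approximation of $\nabla^2\widetilde F(Ta)$ defined by this record.
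4. Accept if $\frac\mu2G\prec\widehat H\prec2\Lambda G$. Otherwise start again, for at most $O(\log(nL))$ trials.

## 3. Implementation in Limited Memory

Call a matrix *implicit* if its entries are $O(L)$-bit numbers that a deterministic routine produces on demand, in $\mathrm{poly}(n,L)$ time and $O(nL\log n)$ bits. The routine may evaluate $f$, and its stored data count toward the memory. Call a quantity *tame* if it is at most $2^{O(L)}$.

### 3.1 Operations on Implicit Matrices

**Lemma 5** *Within these time and memory bounds, one can test whether an implicit symmetric matrix $G$ is positive definite. If it is, and $\|G\|$ and $\|G^{-1}\|$ are tame, one can compute to $O(L)$ bits any entry of $G^{-1}$ and of a triangular $T$ with $T^\top GT=I$.*

The next two lemmas are the two halves of a phase. In both, $\ell$ is at most its initial value and $1/(\ell-f(c))$ is tame.

**Lemma 6** *From an implicit $n^{O(1)}$-rounding $(c,H)$ of $K_\ell$, one can construct an implicit $n^2$-rounding, with failure probability at most $(nL)^{-3}$. Its routine calls the routine for $H$.*

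**Lemma 7** *From an implicit $n^2$-rounding $(c,G)$ of $K_\ell$, Algorithm 2 produces an accepted $\widehat H$, with failure probability at most $(nL)^{-3}$. It runs within the same time and memory bounds. The matrix $\widehat H$ is implicit, and its routine uses only the record and evaluations of $f$.*

### 3.2 Total Cost

Lemma 6 alone would give an exponential-time method, because the routine of each phase would call that of the previous phase many times. Lemma 7 ends this chain. Calls are nested only to constant depth, and at most two records exist at once. Each phase therefore takes polynomial time and $O(nL\log n)$ bits. There are $O(n^2L)$ phases.

For example, regularized logistic regression satisfies both assumptions, and one evaluation is one data pass. The number of passes and the memory then depend on the sample size and the regularization parameter only through their logarithms.

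## 4. Extension to Piecewise-linear Functions

Assumption 2 serves only to read off a Hessian by finite differences. The proof of Theorem 4 shows that the points $a+p_S$ avoid any prescribed thin set, so kinks can be allowed.

**Theorem 8** *Let $f$ be the maximum of at most $2^L$ unknown affine functions whose coefficients are at most $2^L$ in absolute value, and let $n,1/\epsilon\le2^L$. Then the conclusion of Theorem 3 holds for minimizing $f$ over $[-1,1]^n$.*

The algorithm sees only values of the maximum and cannot request individual pieces.

## 5. Related Works

### 5.1 Subspace Methods

The limited-memory common-directions method (Lee et al., 2017) keeps a window of recent directions, and its guarantee is polynomial in the condition number. Kelner et al. (2022) obtain polylogarithmic dependence on the condition number with few vectors. Their objectives are sums of well-conditioned functions on orthogonal subspaces, and the cost is exponential in the number of summands. Theorem 3 needs no such structure.

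### 5.2 Cutting Planes and Memory Lower Bounds

The methods of Vaidya (1996) and of Bertsimas and Vempala (2004) run in polynomial time with at least quadratic memory. Blanchard, Zhang, and Jaillet (2023b) divide the memory by $k$ at a query cost exponential in $k$. To our knowledge, no $\mathrm{poly}(n,L)$-query method with $n^{2-\delta}\mathrm{poly}(L)$ bits was known under Assumptions 1 and 2, for any $\delta>0$.

Marsden et al. (2022) proved that nearly linear memory forces superlinearly many queries in nonsmooth convex minimization. Blanchard, Zhang, and Jaillet (2023a), Chen and Peng (2023), and Menart, Nikolov, and Shamir (2026) strengthened this trade-off.

For feasibility problems with a separation oracle, Blanchard (2024) proved much more. With $n^{1+\delta}$ bits and small $\delta$, even randomized algorithms need a power of $1/\epsilon$ queries. Yu and Blanchard (2026) give exponential trade-offs at high accuracy. At $\epsilon=n^{-\log n}$, Blanchard's bound is superpolynomial. In contrast, Theorems 3 and 8 with $L=O(\log^2n)$ give polynomial time and $O(n\log^3n)$ bits. His lower bound therefore does not extend to these minimization problems.

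### 5.3 Borrowed Techniques

Shrinking a body while rounding it by sampling follows Bertsimas and Vempala (2004). Lemma 5 uses standard modular arithmetic; Liu, Nguyen, and Yang (2025) study linear algebra in linear space in much greater depth. Subset sums are a classical source of pairwise independence, familiar from the theorem of Goldreich and Levin (1989).

Appendix A uses the parametrization of Minty (1962) and the proximal average (Bauschke et al., 2008). Lemma 9 is a Gaussian form of the fact that monotone maps have bounded variation (Alberti and Ambrosio, 1999). That a single line search removes large curvature is in the spirit of the rank-one theorem of Alberti (1993).

## 6. Discussion

We do not settle the case of an arbitrary Lipschitz convex function. Every such function is close to one satisfying our assumptions with small $L$, but we cannot evaluate that smoothing to the required precision. Whether Assumption 2 can be removed remains open. We have also made no attempt to reduce the exponents, and the smallest number of evaluations possible with nearly linear memory is unknown.

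## 7. Conclusions

Logarithmic dependence on the condition number does not require storing a full set of directions. For smooth convex functions, $O(\log n)$ directions are enough to recompute a good preconditioner from function values. This gives polynomial time with memory only a logarithmic factor above that of one iterate.

## Appendix A. Analysis of the Subset-sum Average

Here $\phi$ is convex, $1$-Lipschitz and $C^2$ with bounded Hessian. "Polynomial" means at most $n^C$ for an absolute constant $C$.

Let $u=x+\theta p_0$ be the optimal point in the definition of $q(x)$, and let $B=\nabla^2\phi(u)$. The optimality condition and its derivative give

$$x=u+rp_0p_0^\top\nabla\phi(u),\qquad \nabla q(x)=\nabla\phi(u), \tag{8}$$

$$v^\top\nabla^2q(x)v=\min_\theta\big\{(v+\theta p_0)^\top B(v+\theta p_0)+\theta^2/r\big\}. \tag{9}$$

Thus $u\mapsto x$ is a diffeomorphism, $q$ is convex, $C^2$ and $1$-Lipschitz, and $\nabla^2q(x)\preceq B$. Also $0\le\phi-q\le r\|p_0\|^2/2$.

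Minimizers tend to lie where curvature is large. We must show that the points $a+p_S$ nevertheless behave like generic points for $q$.

**Lemma 9** *Let $U:\mathbb R^k\to\mathbb R^k$ be monotone, Lipschitz and $C^1$, with $\|U(z)\|\le K(1+\|z\|)$. For $z\sim\mathcal N(0,I)$,*

$$\mathbb E\big[(1+\|z\|)\|DU(z)\|\big]=O(k^2K).$$

**Proof** Write $DU=Y+Z$ with $Y$ symmetric and $Z$ antisymmetric. Monotonicity gives $Y\succeq0$, so $\|Y\|_F\le\operatorname{div}U$. Integration by parts gives

$$\mathbb E[(1+\|z\|^2)\operatorname{div}U]=\mathbb E[(\|z\|^2-1)z^\top U]=O(k^2K), \tag{10}$$

which handles $Y$. For $Z$ we use the second-order Stein identity (Bellec and Zhang, 2021):

$$\mathbb E(\operatorname{div}U-z^\top U)^2=\mathbb E\|U\|^2+\mathbb E\operatorname{tr}\big((DU)^2\big).$$

Since $\operatorname{tr}((DU)^2)=\|Y\|_F^2-\|Z\|_F^2\le(\operatorname{div}U)^2-\|Z\|_F^2$, this identity and (10) yield

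$$\mathbb E\|Z\|_F^2\le\mathbb E\|U\|^2+2\,\mathbb E[z^\top U\operatorname{div}U]=O(k^2K^2).$$

The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 10** *Let $A,B_0,B_1$ be convex $C^2$ functions with bounded Hessians, with $A$ strongly convex and $\sup|B_0-B_1|\le\zeta$. Suppose each of the three gradients is everywhere within $\beta\ge1$ of the map $x\mapsto\mu x/2$. For independent $p\sim\mathcal N(0,I)$ and $g\sim\mathcal N(0,\tau^2I)$, let $x_i$ minimize*

$$A(x)+B_i(x+p)-g^\top x.$$

*Then the laws of $x_0$ and $x_1$ are at total variation distance $O\big(n^2\beta\sqrt\zeta/(\mu\tau^3)\big)$.*

**Proof** *Interpolation.* Let $e_i(s)=\min_y\{B_i(y)+\frac12\|y-s\|^2\}$. Then $|e_1-e_0|\le\zeta$, and $0\preceq\nabla^2e_i\preceq cI$ for some $c<1$. The gradient $v=\nabla(e_1-e_0)$ is therefore $1$-Lipschitz. A step from $s$ to $s+v(s)$ increases $e_1-e_0$ by at least $\|v(s)\|^2/2$, so $\|v\|\le2\sqrt\zeta$.

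For $t\in[0,1]$ put $e_t=(1-t)e_0+te_1$, and define a map $b_t$ by

$$y=s-\nabla e_t(s),\qquad b_t(y)=\nabla e_t(s).$$

Since $s\mapsto y$ is a diffeomorphism, $b_t(y)$ is well defined and $C^1$ in $(t,y)$. Its Jacobian $C=\nabla^2e_t(I-\nabla^2e_t)^{-1}$ is bounded and positive semidefinite. Moreover,

$$b_0=\nabla B_0,\qquad b_1=\nabla B_1,\qquad \partial_tb_t=(I+C)v.$$

Each pair $(y,b_t(y))$ is a convex combination of points on the graphs of $b_0$ and $b_1$. Hence $\|b_t(y)-\mu y/2\|\le\beta$.

*The solution map.* Let $x=x_t(p,g)$ solve $\nabla A(x)+b_t(x+p)=g$. Write $b=b_t(x+p)$ and $Q=\nabla^2A(x)$. For differences between two inputs,

$$\Delta p^\top\Delta b+\Delta g^\top\Delta x=\Delta(x+p)^\top\Delta b+(\Delta\nabla A)^\top\Delta x\ge0.$$

So $U:z=(p,g/\tau)\mapsto(b,\tau x)$ is monotone. Since $\|\mu x+\mu p/2-g\|\le2\beta$, Lemma 9 applies to $U$ with $K=O(\beta/\mu)$. Implicit differentiation gives

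$$(\partial_g-\partial_p)x=(Q+C)^{-1}(I+C),\qquad Q(\partial_g-\partial_p)x=I-(\partial_g-\partial_p)b. \tag{11}$$

*The density.* Let $\Gamma$ be the density of $(p,g)$. The density of $x_t$ is

$$\nu_t(x)=\int\det(Q+Db_t(y))\;\Gamma\big(y-x,\ \nabla A(x)+b_t(y)\big)\,dy.$$

For fixed $x$, the matrix $Q\succ0$ is constant. The substitution $w=Qy+b_t(y)$, with inverse $y_t(w)$, removes the determinant:

$$\nu_t(x)=\int\Gamma\big(y_t(w)-x,\ \nabla A(x)+w-Qy_t(w)\big)\,dw.$$

At fixed $w$, the $t$-derivative of $y_t$ is $\dot y=-(Q+C)^{-1}(I+C)v$. By (11),

$$\|\dot y\|+\|Q\dot y\|\le2\sqrt\zeta\,\big(1+4\|DU\|/\tau^2\big).$$

Apply the fundamental theorem of calculus to the integrand, take absolute values, and undo the substitutions. As $\|\nabla\log\Gamma\|\le\|z\|/\tau$, we get

$$\int|\nu_1-\nu_0|\le\frac{2\sqrt\zeta}\tau\int_0^1\mathbb E\Big[\|z\|\big(1+4\|DU\|/\tau^2\big)\Big]dt.$$

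Lemma 9 gives the claim. ∎

Call a set $Z\subseteq\mathbb R^n$ *$\delta$-thin* if $\int_Z\pi\le\delta\int\|\nabla\pi\|$ for every $C^1$ probability density $\pi$. The parameter $\delta$ is subadditive under unions. If $Z$ meets every line in some fixed direction in length at most $\delta$, then $Z$ is $\delta$-thin. This is because, on almost every such line, the supremum of $\pi$ is at most its total variation.

**Lemma 11** *There is an absolute constant $C_1$ with the following property. If $Z$ is an $n^{-C_1}$-thin set depending measurably on $p_0$ only, then for every $S$,*

$$\Pr(a+p_S\in Z)=O\big(1/(nN)\big).$$

**Proof** Up to an additive constant,

$$\Phi(x)=\frac1N\sum_S\Big[q(x+p_S)+\frac\mu2\|x+p_S\|^2\Big]-g^\top x.$$

Replacing $x$ by $x+p_S$ and $p_j$ by $-p_j$ for $j\in S$ permutes the terms. So we may assume $S=\emptyset$. The events $\|p_0\|>n$ and $\|g\|>n\tau$ have probability at most $e^{-n}$. Below we consider only $\|p_0\|\le n$.

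*Step 1: smoothing all the other terms.* Let $\eta=n^{-84}$, so that $r=\eta^3$. Let $\phi_\eta$ be the convolution of $\phi$ with $\mathcal N(0,\eta^2I)$. For one nonempty $S'$ at a time, replace $q$ by $\phi_\eta$ in the term indexed by $S'$. Each replacement changes the objective by at most $(rn^2+\eta\sqrt n)/N\le\eta$.

Choose $j\in S'$ and condition on all $p_i$ with $i\ne j$. The terms whose index omits $j$ sum to a fixed function of $x$. The remaining terms, including the one being replaced, sum to a fixed function of $x+p_j$. Lemma 10 therefore applies with $\beta=1+\sum_{i\ne0,j}\|p_i\|$, whose mean is at most $n$. Together, all the replacements change the law of the minimizer, given $p_0$, by

$$O\big(Nn^3\sqrt\eta/(\mu\tau^3)\big)=O\big(1/(nN)\big)$$

in total variation. It remains to study the minimizer $x$ of

$$h(x)+q(x)/N-g^\top x,\qquad h(x)=\frac1N\sum_{S'\ne\emptyset}\phi_\eta(x+p_{S'})+\frac\mu2\|x+\bar p\|^2.$$

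Condition on $p_1,\dots,p_m$. Then $h$ is fixed and does not depend on $p_0$. Differentiating the Gaussian kernel shows that $\mu I\preceq\nabla^2h\preceq(2/\eta)I$ and that $\nabla^2h$ is $(2/\eta^2)$-Lipschitz.

*Step 2: comparing densities.* Let $\gamma$ be the density of $g$. We use the elementary bound

$$\gamma(g)\le e^3\gamma(g')\qquad\text{if }\|g\|\le n\tau\text{ and }\|g-g'\|\le2\tau/n. \tag{12}$$

For each $t\ge0$, the map $\nabla h+t\nabla\phi$ is a diffeomorphism. Hence

$$\pi_t=\det(\nabla^2h+t\nabla^2\phi)\;\gamma(\nabla h+t\nabla\phi)$$

is a probability density, and it does not depend on $p_0$.

Let $u$ correspond to $x$ through (8). Put $W=\nabla^2h(u)$, $W'=\nabla^2h(x)$ and $B=\nabla^2\phi(u)$. Let $\omega_1\ge\dots\ge\omega_n\ge0$ be the eigenvalues of $W^{-1}B/N$. Since $g=\nabla h(x)+\nabla\phi(u)/N$, the density of $u$ given $p_0$ is

$$\nu(u)=\det W'\;\det\!\Big(I+\big(rp_0p_0^\top+W'^{-1}/N\big)B\Big)\;\gamma(g).$$

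From $\|x-u\|\le rn^2$ and $r=\eta^3$ we obtain

$$W'\preceq(1+\tfrac1n)W,\qquad rp_0p_0^\top+\frac{W'^{-1}}N\preceq(1+\tfrac1n)\frac{W^{-1}}N,\qquad \|\nabla h(x)-\nabla h(u)\|\le\frac\tau n.$$

The quantity $\det(I+CB)$ is monotone in $C\succeq0$. With (12), it follows that wherever $\|g\|\le n\tau$,

$$\nu(u)\le e^5\,\pi_t(u)\prod_{i=1}^n\frac{1+\omega_i}{1+Nt\omega_i}\qquad\text{for all }t\in[1/N,\ \tau/n]. \tag{13}$$

*Step 3: the line search removes all large curvature.* Take $t=\tau/n$ in (13). Every factor of the product is at most $1$. If $\omega_2>1/n$, two factors are at most $2n/(Nt)=4n^5/N$. Since $\pi_t$ integrates to one,

$$\Pr\big(\omega_2>1/n,\ \|g\|\le n\tau\big)\le16e^5n^{10}/N^2=O\big(1/(nN)\big).$$

Next let $\xi(u)$ be a measurably chosen top unit eigenvector of $B$. For fixed $u$, the variable $\xi(u)^\top p_0$ is standard normal. Taking $t=1/N$ in (13) and averaging over $p_0$ gives

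$$\Pr\big(|\xi^\top p_0|<1/(nN),\ \|g\|\le n\tau,\ \|p_0\|\le n\big)\le e^5/(nN).$$

Call $x$ *good* if $\|g\|\le n\tau$, $\omega_2\le1/n$ and $|\xi^\top p_0|\ge1/(nN)$. At a good point, the second eigenvalue of $B$ is at most $N\omega_2\|W\|\le2N/\eta$. For a unit vector $v$, choose $\theta=-\xi^\top v/\xi^\top p_0$ in (9). Then $|\theta|\le nN$ and $v+\theta p_0\perp\xi$. So $\|\nabla^2q(x)\|$ is polynomial.

*Step 4: conclusion.* The density of $x$ given $p_0$ is

$$\pi_0(x)\;\det\!\big(I+W'^{-1}\nabla^2q(x)/N\big)\;\frac{\gamma(g)}{\gamma(\nabla h(x))}.$$

At a good point, the last factor is at most $e^3$. The largest eigenvalue of $W'^{-1}\nabla^2q/N$ is polynomial by Step 3. The others are at most $2/n$, because $\nabla^2q\preceq B$ and $W'^{-1}\preceq2W^{-1}$. Thus on good points the density is at most a polynomial times $\pi_0$. Finally,

$$\int\|\nabla\pi_0\|\le\frac{2n}{\mu\eta^2}+\frac{2\sqrt n}{\eta\tau},$$

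which is polynomial. For $C_1$ large enough, the probability that $x$ is good and lies in $Z$ is therefore at most $1/(nN)$. ∎

### Proof of Theorem 4

*Upper bounds.* Let $Z_i$ be the set of $x$ such that $|\partial_iq(x+te_i)-\partial_iq(x)|>\lambda|t|$ for some $t$. On each line parallel to $e_i$, the function $\partial_iq$ is nondecreasing with total variation at most $2$. By the one-dimensional maximal inequality, $Z_i$ meets the line in length at most $4/\lambda$. So $Z=\bigcup_iZ_i$ is $n^{-C_1}$-thin for $\lambda=4n^{C_1+1}$.

For $x\notin Z$, write $v$ as the average of the vectors $nv_ie_i$. Convexity gives

$$q(x+v)-q(x)-\nabla q(x)^\top v\le\frac1n\sum_i\frac\lambda2(nv_i)^2=\frac{n\lambda}2\|v\|^2.$$

By Lemma 11, with probability $1-O(1/n)$ none of the $N$ points $a+p_S$ lies in $Z$. Averaging over $S$ and using $\nabla\Phi(a)=0$ proves both upper bounds in (4) for $\Lambda\ge n\lambda+\mu$.

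*Lower bound.* Since $\partial_ga=\nabla^2\Phi(a)^{-1}$, integration by parts gives

$$\mathbb E\operatorname{tr}\nabla^2\Phi(a)^{-1}=\tau^{-2}\,\mathbb E\big[g^\top(a+\bar p)\big].$$

By Jensen's inequality,

$$F(a)\ge q(a+\bar p)\ge\|a+\bar p\|/n^2-2-r\|p_0\|^2.$$

Also $F(-\bar p)\le\sum_{j\ge1}\|p_j\|$. If $\|g\|\le n\tau=1/(2n^2)$, then $\Phi(a)\le\Phi(-\bar p)$ implies

$$\|a+\bar p\|\le2n^2\Big(2+r\|p_0\|^2+\sum_{j\ge1}\|p_j\|\Big).$$

For every $g$ we have $\|a+\bar p\|\le(1+\|g\|)/\mu$, so the event $\|g\|>n\tau$ contributes $o(1)$. The expected trace is therefore $O(n^6\log n)$. By Markov's inequality, $\nabla^2\Phi(a)\succeq2\mu I$ with probability $1-O(\log n/n)$. Subtracting $\mu I$ completes the proof. ∎

## Appendix B. Analysis of Algorithm 1

**Initialization.** Add $(\|w\|-2^L)_+^3$ to $f$, and call the result $f$ again. This preserves convexity and the optimum, and an $\epsilon$-solution of the new problem is one of the old.

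Let $D=2^{L+10}$. The original function is at most $D^3/100$ in absolute value for $\|w\|\le2D$. So for $\ell=2D^3$, the set $K_\ell$ lies between the balls of radii $D$ and $2D$. We start with this $\ell$, with $c=0$, and with $H=D^{-2}I$.

**Precision.** On any ball of tame radius, $\nabla f$, $\nabla^2f$ and the Lipschitz constant of $\nabla^2f$ are tame. Suppose $1/(\ell-f(c))$ is tame. Then $K_\ell$ contains a ball of radius $2^{-O(L)}$ around $c$. Hence every rounding matrix we use is tame and has a tame inverse.

On the boundary of $K_\ell$, convexity gives $\nabla f(w)^\top(w-c)\ge\ell-f(c)$. By the implicit function theorem and homogeneity of $\psi$, the function $\chi\circ\psi$ is $C^2$. Its gradient, its Hessian and the Lipschitz constant of its Hessian are all tame.

The optimal $\theta$ in (5) solves a scalar equation whose $\theta$-derivative is at least $1/r$. By (9), $\widetilde F$ and $\nabla^2\widetilde F$ are therefore Lipschitz in $v$ and in the vectors $Tp_j$, with tame constants.

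Consequently, polynomially many evaluations at $O(L)$ bits compute each of the following to any accuracy $2^{-O(L)}$:

- $\psi$, by bisection;
- $\widetilde F$, by one-dimensional convex searches;
- $\nabla\widetilde F$ and the entries of $\nabla^2\widetilde F$, by finite differences.

The constants are the same in every phase.

### Proof of Lemma 5

After scaling to integers, every minor has $O(nL)$ bits. Modulo a prime larger than $n$, compute the traces of the first $n$ powers of the submatrix by repeated matrix-vector products. Newton's identities then give its determinant modulo that prime. Only two vectors and $O(n)$ scalars are stored.

Repeat for $O(nL)$ primes of $O(L)$ bits, combining the residues one at a time by the Chinese remainder theorem. This gives any minor exactly, using $O(nL)$ additional bits.

Let $D_j$ be the leading principal minors, with $D_0=1$. Their signs decide positive definiteness, and Cramer's rule gives $G^{-1}$. For $i\le j$, take $T_{ij}$ to be the $(i,j)$ cofactor of the leading $j\times j$ block divided by $\sqrt{D_{j-1}D_j}$. For $i>j$, take $T_{ij}=0$. ∎

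### Proof of Lemma 6

We use three published results.

1. *Lattice sampling* (Applegate and Kannan, 1991; Frieze, Kannan, and Polson, 1994). Let $V$ be convex and $\lambda$-Lipschitz on a cube of side $P$. Consider the Metropolis walk on a lattice with $\mathrm{poly}(n,P,\lambda,1/\delta)$ points per side. After polynomially many steps, its position can be coupled to lie within $\delta$ of a sample from the density proportional to $e^{-V}$, with probability $1-\delta$.
2. *Pseudorandomness* (Nisan, 1992). There is a generator with an $O(s\log R)$-bit seed that fools, to error $2^{-s}$, every read-once branching program with $2^s$ states per layer and $R\le2^s$ random bits. Its output bits are computable in polynomial time and in space linear in the seed length.
3. *Inertia ellipsoids* (Kannan, Lovász, and Simonovits, 1995). If the uniform law on a convex body has mean $\bar c$ and covariance $\Sigma$, then $(\bar c,\Sigma^{-1})$ is an $(n+1)$-rounding.

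By Lemma 5 we can work in coordinates where $c=0$ and $H=I$. There $K_\ell$ lies between balls of radii $1$ and $P=n^{O(1)}$. Fact 3 gives $\Sigma\succeq(n+1)^{-2}I$.

Apply Fact 1 to $V=\lambda(\psi-1)_+$ on $[-P,P]^n$. The density proportional to $e^{-V}$ is uniform on $K_\ell$, and its mass outside is at most $n/(\lambda-n)$. By Hoeffding's inequality, averaging polynomially many runs estimates any first or second moment of $K_\ell$ to any prescribed accuracy $n^{-O(1)}$, with failure probability at most $(nL)^{-6}$. Rounding the Metropolis probabilities to $O(\log(nL))$ bits has a negligible effect.

For one moment, this computation is a read-once branching program. Its state consists of the lattice point, counters and a running sum, so $s=O(n\log(nL))$. Evaluations of $\psi$ only determine its fixed transitions.

Use one stored seed from Fact 2 for all moments. It has $O(n\log^2(nL))=O(nL\log n)$ bits. By a union bound, with probability at least $1-(nL)^{-3}$ the estimates satisfy

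$$\tfrac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma,\qquad \widehat c-\bar c\in\tfrac12E(\Sigma^{-1}).$$

Then $(\widehat c,16\widehat\Sigma^{-1})$ is a $6(n+2)$-rounding, with constant-factor slack in both inclusions. Each entry of $\widehat\Sigma$ can be recomputed from the seed. Returning to the original coordinates by Lemma 5 and truncating to $O(L)$ bits gives an implicit $n^2$-rounding. ∎

### Proof of Lemma 7

Regard the sampled vectors as truncations of exact Gaussians, and suppose (4) holds for the exact ones. For $\|v\|=\|x-a\|$,

$$\nabla\Phi(x)^\top v\le\Phi(x+v)-\Phi(a)\le2\Lambda\|x-a\|^2.$$

Thus $\|\nabla\Phi(x)\|\le2\Lambda\|x-a\|$. Strong convexity gives $\nabla\Phi(x)^\top(x-a)\ge\mu\|x-a\|^2$. So a gradient step of size $\mu/(4\Lambda^2)$ satisfies

$$\|x^+-a\|^2\le\Big(1-\frac{\mu^2}{4\Lambda^2}\Big)\|x-a\|^2.$$

Because of this contraction, rounding errors accumulate by at most a polynomial factor. Step 2 therefore finds $a$ to any prescribed accuracy $2^{-O(L)}$. By the precision bounds above and (6), $\widehat H$ passes the test in step 4, which Lemma 5 performs exactly.

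Each trial succeeds with probability at least $2/3$, so $O(\log(nL))$ trials suffice. The record has $O(nL\log n)$ bits. By (5), the entries of $\widehat H$ are computed from the record and $f$ alone. ∎

### Proof of Theorem 3

Consider a phase in which Lemmas 6 and 7 succeed. Since $(c,G)$ is an $n^2$-rounding, the point $c-(w^*-c)/n^2$ lies in $K_\ell$. Convexity gives $f(c)\le(n^2\ell+f^*)/(n^2+1)$, that is,

$$\ell-f(c)\ge\frac{\ell-f^*}{n^2+1}. \tag{14}$$

If the algorithm stops, then $f(c)-f^*\le\ell-f^*\le\epsilon$, with room for truncation error.

Otherwise, the new level $\ell'$ lies in the middle third of $[f(c),\ell]$ after truncation. In particular, $1/(\ell'-f(c))=O(n^2/\epsilon)$ is tame. Convexity gives

$$c+\tfrac13(K_\ell-c)\subseteq K_{\ell'}\subseteq K_\ell.$$

The new matrix satisfies $9G\preceq H\preceq36(\Lambda/\mu)G$. Hence $(c,H)$ is a $6n^2\sqrt{\Lambda/\mu}$-rounding of $K_{\ell'}$. This factor is the same fixed polynomial in every phase, so the hypotheses of Lemma 6 are restored.

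By (14), each phase multiplies $\ell-f^*$ by at most $1-1/(3n^2+3)$. The algorithm therefore stops within $O(n^2L)$ phases. The total failure probability is $O(n^2L)(nL)^{-3}\le1/10$. The time and memory bounds follow as in Section 3.2, and a failed run is aborted if it exceeds them. ∎

## Appendix C. Proof of Theorem 8

Intersect every $K_\ell$ with the cube, and start from a level at which $K_\ell$ is the whole cube. Omit $\chi$, so that $\phi(x)=\psi(Tx)$ is a maximum of $J\le2^L+2n$ linear functions. The only parts of Appendix B that used smoothness are (4) and the accuracy of finite differences. We establish both.

*The kinks of $q$.* At the optimal $\theta$ in (2), either one active piece is stationary, or two active pieces have different slopes along $p_0$. In each of these $O(J^2)$ cases, $\theta$ is affine in $x$ on a polyhedron with $O(J)$ facets. So there are $O(J^3)$ hyperplanes, depending only on $p_0$, such that $q$ is quadratic on every ball that avoids them. Their open neighborhood $Z$ of radius $2^{-CL}$ is $n^{-C_1}$-thin for a large constant $C$.

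*The bounds (4).* Let $\phi_k\to\phi$ uniformly be Gaussian smoothings. The corresponding $\Phi_k$ converge uniformly to $\Phi$, and their minimizers $a_k$ converge to $a$ by strong convexity. Lemma 11 and the upper-bound part of Theorem 4 apply to each $\phi_k$ with the same constants.

The complement of $Z$ is closed, and the growth inequality in (4) passes to limits. By Fatou's lemma, with probability $1-O(1/n)$ that inequality holds for $\Phi$ and no $a+p_S$ lies in $Z$. Then $F$ is quadratic on the ball of radius $2^{-CL}$ around $a$, and $\nabla^2F(a)\preceq\Lambda I$.

The lower-bound argument applies directly to $\phi$. The map $g\mapsto a$ is Lipschitz and monotone, and its Jacobian is $\nabla^2\Phi(a)^{-1}$ wherever $\Phi$ is locally quadratic. Thus (4) holds with probability at least $3/4$.

*Finite differences.* The gradient bound in the proof of Lemma 7 holds for subgradients. Since $\Phi$ need not be differentiable away from $a$, perturb each iterate uniformly within a cube of side $\delta$, and take coordinate differences with step $\delta'\ll\delta$. These segments meet one of the $O(NJ^3)$ translated hyperplanes with probability $O(n^2NJ^3\delta'/\delta)$. Otherwise, central differences give the gradient at the perturbed point up to evaluation error.

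Taking $\delta$ and $\delta'/\delta$ to be sufficiently small powers of $2^{-L}$ makes both the perturbations and the total failure probability negligible. A sufficiently fine $O(L)$-bit grid implements the perturbations.

Finally, second differences inside the ball around $a$ recover $\nabla^2F(a)$ up to evaluation error, and likewise recover $\nabla^2\widetilde F(Ta)$ from the record. Lemma 7 and the proof of Theorem 3 now apply unchanged. ∎
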